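\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\GQ}{\langle Q\rangle}

\title{Characterizing Logic-Based Weisfeiler--Leman Variants\\ via Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jaakkola et al.\ that, for every set $\cQ$ of generalized quantifiers, the $\cQ$-bisimulation game, the modal logic $\mathrm{PL}(\cQ)$ and the Weisfeiler--Leman variant $\cQ$-WL separate the same finite pointed Kripke models. The proof works with unions of colour classes and needs neither type formulas nor a reduction to finitely many quantifiers. A single calculation, showing that the defender's reply is forced, gives both soundness and completeness of the game. The argument covers quantifiers of any finite width over arbitrary binary relations. We also show that the rule for unfinished plays has to be read as in the original proof, since its literal wording admits a two-node counterexample.
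\end{abstract}

\section{Introduction}

The Weisfeiler--Leman algorithm (WL) refines a colouring of a graph by counting the neighbours of each colour. Jaakkola, Janhunen, Kuusisto, Ortiz, Selin and \v{S}imkus~\cite{source} replace counting by an arbitrary set $\cQ$ of generalized quantifiers. Their main theorem \cite[Theorem~4]{source} characterizes the resulting algorithm by a modal logic and by a game. Since the quantifiers need not be monotone, the game has spillover sets, contests and exchanges of roles. Games for monotone quantifiers, such as that of H\"artter and Otto~\cite{HO}, need none of these.

The proof in \cite{source} builds type formulas recursively. These are infinitary when $\cQ$ is infinite, so a separate counting theorem is used to replace $\cQ$ by a finite subset. Three lemmas then close a cycle of implications, two of them by verifying a strategy case by case. The closest later work we know is by Kuusisto, Moreno and Selin~\cite{KMS}, who treat a first-order version of the game for finite $\cQ$. They too construct type formulas and verify one strategy for each player.

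In this paper, we show that the type formulas, the counting theorem and the second verification can all be dropped. Once the attacker has played two sets $X$ and $P$, the defender has only one reply that can survive: the set of neighbours whose colour occurs in $X\cup P$. A round of the game therefore just tests whether a quantifier accepts this set, which is the test made by the algorithm.

Several ingredients are known. The winning attack and the reply just described appear in both \cite{source} and \cite{KMS}. The definability of unions of equivalence classes is the standard argument behind the Hennessy--Milner theorem~\cite{HM}; compare \cite[Corollary~2.4]{KMS}. Testing non-monotone operators on invariant or definable sets is familiar from earlier games \cite{KV,HS} and from neighbourhood semantics~\cite{HKP}. Our proof does not rely on any result of these papers.

\textbf{Our contributions are the following:}
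\begin{enumerate}
\item A formula-free solution of one round of the game, relative to an arbitrary equivalence relation (Lemma~\ref{lem:round}). This gives a short proof of the characterization (Theorem~\ref{thm:main}) and of its extensions (Appendix~\ref{app:width}).
\item An example showing that the theorem depends on who wins an unfinished play (Appendix~\ref{app:plays}). It is not needed for the proof.
\end{enumerate}

\section{Preliminaries}

\subsection{Logic}

Fix a finite set $\Phi$ of proposition symbols. A \textbf{Kripke model} $(V,E,\ell)$ consists of a finite non-empty set $V$, a relation $E\subseteq V\times V$ and a labeling $\ell\colon V\to\mathcal{P}(\Phi)$. It is \textbf{pointed} if one node is distinguished. We put $N(v):=\{u\mid (v,u)\in E\}$. A set \textbf{separates} two nodes if it contains exactly one of them.

Throughout, $\cQ$ is any set of \textbf{generalized quantifiers}, that is, of classes of pairs $(D,P)$ with $P\subseteq D$ that are closed under isomorphism. Each $Q\in\cQ$ acts on the subsets of $V$ by
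\[
\GQ S:=\{v\in V\mid (N(v),\,S\cap N(v))\in Q\}.
\]
The formulas of $\mathrm{PL}(\cQ)$ are built from $\bot$ and the symbols in $\Phi$ using Boolean connectives and the modalities $\GQ$ for $Q\in\cQ$. A formula $\varphi$ \textbf{defines} the set $\|\varphi\|$ of nodes satisfying it. Here $\|p\|=\{v\mid p\in\ell(v)\}$, the connectives have their usual meaning, and $\|\GQ\varphi\|=\GQ\|\varphi\|$. The \textbf{depth} of a formula is its nesting depth of modalities.

\subsection{Weisfeiler--Leman and Closed Sets}

Given an equivalence relation on $V$, a set is \textbf{closed} if it is a union of classes. We write $[Y]$ for the least closed set containing $Y$.

We describe the algorithm \textbf{$\cQ$-WL} by the relations $\approx_d$ of having the same colour after $d$ rounds, and call the closed sets of $\approx_d$ \textbf{$d$-closed}. Choosing a $d$-closed set is the same as choosing a set of colours. Initially, $v\approx_0v'$ if and only if $\ell(v)=\ell(v')$. Next, $v\approx_{d+1}v'$ if and only if $v\approx_dv'$ and no set $\GQ S$, with $Q\in\cQ$ and $S$ $d$-closed, separates $v$ and $v'$.

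Colours only get finer, so an $i$-closed set is $d$-closed whenever $i\le d$. Unfolding the recursion therefore gives
\begin{equation}\label{eq:wl}
v\not\approx_{d+1}v'\iff
\begin{array}{l}
\ell(v)\neq\ell(v'),\text{ or }\GQ S\text{ separates $v$ and $v'$}\\
\text{for some $Q\in\cQ$ and some $d$-closed $S$.}
\end{array}
\end{equation}

As in \cite{source}, two models are compared by running $\cQ$-WL on their disjoint union. Passing to the union changes no label or neighbourhood, so from now on we work inside this one model $(V,E,\ell)$.

\section{The Bisimulation Game for Arbitrary Quantifiers}\label{sec:game}

We recall the game of \cite{source}. A position is a pair of nodes. At the outset, Player~1 holds the role of \textbf{attacker} and Player~2 that of \textbf{defender}. A round from $(v,v')$ has four steps.
\begin{enumerate}
\item If $\ell(v)\ne\ell(v')$, the attacker wins.
\item The attacker selects one of the two nodes, say $v$, and plays an \textbf{attack} $(Q,X,P)$ at it. This consists of $Q\in\cQ$, a witness set $X\subseteq N(v)$ with $(N(v),X)\in Q$, and a spillover set $P\subseteq N(v')$.
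\item The defender plays a \textbf{reply} $X'$ with $P\subseteq X'\subseteq N(v')$ and $(N(v'),X')\in Q$.
\item The attacker decides how the next position $(u,u')$ is formed:
\begin{enumerate}
\item the attacker picks $u\in N(v')\setminus X'$ and $u'\in X$, and the roles are exchanged; or
\item the attacker picks $u\in X'$, and the defender then picks $u'\in X\cup P$.
\end{enumerate}
\end{enumerate}
Once a set has been played, the other player may, instead of moving, end the round by \textbf{contesting} it. To contest $X$, $P$ or $X'$ is to pick the next position from
\[
X\times(N(v)\setminus X),\qquad P\times N(v)\qquad\text{or}\qquad X'\times(N(v')\setminus X'),
\]
respectively. The contesting player is the defender in the next round. A player who has no legal move loses.

In the \textbf{$d$-round game}, the labels are compared once more after $d$ rounds. The current attacker wins if they differ, and the current defender wins otherwise. Player~1 wins the \textbf{$\cQ$-bisimulation game} if Player~1 has a winning strategy in the $d$-round game for some $d$.

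These are the conventions under which the theorem is proved in \cite[Appendix~B]{source}. The wording there awards an unfinished play to Player~2, but the proof awards it to the current defender, who may be Player~1; see the second case in the proof of \cite[Lemma~5]{source}. Example~\ref{ex:plays} shows that the theorem is false under the literal wording.

\begin{theorem}[Jaakkola et al.~\cite{source}]\label{thm:main}
For all pointed Kripke models $(\mathfrak{M},w)$, $(\mathfrak{N},w')$ and all $d\in\mathbb{N}$, the following are equivalent:
\begin{enumerate}
\item Player~1 has a winning strategy in the $d$-round game from $(w,w')$.
\item Some $\mathrm{PL}(\cQ)$-formula of depth at most $d$ holds at exactly one of $w$ and $w'$.
\item $w\not\approx_dw'$.
\end{enumerate}
Hence Player~1 wins the $\cQ$-bisimulation game if and only if $\mathrm{PL}(\cQ)$ separates the two pointed models, if and only if $\cQ$-WL separates them.
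\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We show that the logic and the game both obey the recursion~\eqref{eq:wl}, using one lemma for each.

\begin{lemma}\label{lem:logic}
The sets defined by formulas of depth at most $d$ are exactly the $d$-closed sets.
\end{lemma}

\begin{proof}
Let $\mathcal{F}_0:=\{\|p\|\mid p\in\Phi\}$ and $\mathcal{F}_{d+1}:=\mathcal{F}_0\cup\{\GQ S\mid Q\in\cQ,\ S\text{ is $d$-closed}\}$. These families are finite because $V$ is. By \eqref{eq:wl} and the definition of $\approx_0$, the classes of $\approx_d$ are the non-empty cells of the Venn diagram of $\mathcal{F}_d$. So the $d$-closed sets are the Boolean combinations of members of $\mathcal{F}_d$.

For $d=0$, this is the claim. If the claim holds for $d$, then $\mathcal{F}_{d+1}$ consists of the sets defined by the formulas $p$ and $\GQ\psi$, where $\psi$ has depth at most $d$. The Boolean combinations of these formulas are exactly the formulas of depth at most $d+1$.
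\end{proof}

Let $\approx$ be any equivalence relation on $V$. The \textbf{$\approx$-round} is the game consisting of Steps 2--4, contests included, played once. When the next position $(u,u')$ is reached, the player who is then the defender wins if $u\approx u'$ and loses otherwise.

\begin{lemma}\label{lem:round}
The attacker has a winning strategy in the $\approx$-round from $(v,v')$ if and only if $\GQ S$ separates $v$ and $v'$ for some $Q\in\cQ$ and some closed set $S$.
\end{lemma}

\begin{proof}
Consider an attack $(Q,X,P)$, by symmetry at $v$, and put $S:=[X\cup P]$. A player who contests or uses Step~4(a) picks a pair and then defends it, and so wins exactly when that pair is equivalent. In Step~4(b), the attacker needs a node of $X'$ with no equivalent in $X\cup P$. Thus the ways of ending the round are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
& \textbf{Player} & \textbf{Move} & \textbf{Can win by it if and only if}\\
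\midrule
(i) & defender & contest $X$ & $[X]$ meets $N(v)\setminus X$\\
(ii) & defender & contest $P$ & $[P]$ meets $N(v)$\\
(iii) & attacker & contest $X'$, or Step 4(a) & $[X\cup X']$ meets $N(v')\setminus X'$\\
(iv) & attacker & Step 4(b) & $X'\not\subseteq S$\\
\bottomrule
\end{tabular}
\end{center}
Call the attack \textbf{safe} if (i) and (ii) fail. A safe attack has $S\cap N(v)=X$, and so $v\in\GQ S$.

If a reply satisfies $X'\subseteq S$, then $P\subseteq X'$ gives $[X\cup X']=S$. Hence (iii) and (iv) both fail exactly when
\begin{equation}\label{eq:forced}
X'=S\cap N(v').
\end{equation}
The set on the right contains $P$, so it is a legal reply exactly when $v'\in\GQ S$. Therefore
\begin{equation}\label{eq:wins}
\text{the attack wins}\iff\text{it is safe and }v'\notin\GQ S.
\end{equation}
In particular, if the attack wins, then $\GQ S$ separates $v$ and $v'$.

Conversely, let $T$ be closed with, say, $v\in\GQ T$ and $v'\notin\GQ T$. Attack with $Q$ and
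\[
X:=T\cap N(v),\qquad P:=(T\cap N(v'))\setminus[X].
\]
This attack is safe, since $[X]\subseteq T$ and $[P]\subseteq T\setminus[X]$. Moreover, $T\cap N(v')\subseteq S\subseteq T$, so $S$ and $T$ agree on $N(v')$ and $v'\notin\GQ S$. By \eqref{eq:wins}, the attack wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two nodes lie in different classes of $\approx_d$ exactly when a $d$-closed set separates them. So Lemma~\ref{lem:logic} gives the equivalence of 2 and 3.

For 1 and 3, we show by induction on $d$ that from every position $(v,v')$ the attacker, whichever player that is, wins the $d$-round game if and only if $v\not\approx_dv'$. Games of bounded length are determined, so the defender wins otherwise. The case $d=0$ holds by definition. In the $(d+1)$-round game, the attacker wins at once if $\ell(v)\ne\ell(v')$. If the labels agree, then by the induction hypothesis the game has the same winner as the $\approx_d$-round. By Lemma~\ref{lem:round}, the attacker therefore wins exactly when the right-hand side of \eqref{eq:wl} holds.
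\end{proof}

\section{Conclusion}

We derived the characterization of $\cQ$-WL from two facts: the closed sets are the definable sets, and the defender's reply is forced by~\eqref{eq:forced}. The argument uses no property of the quantifiers, not even closure under isomorphism.

\paragraph{Limitations.} \textbf{1. Models.} As in \cite{source}, models are finite, and Lemma~\ref{lem:logic} depends on this. \textbf{2. Infinite plays.} The game is understood through its bounded versions. Appendix~\ref{app:plays} shows that the obvious rules for infinite plays fail in general, although the usual one works for monotone quantifiers.

\begin{thebibliography}{9}

\bibitem{HS} S.~Haber and S.~Shelah. An extension of the Ehrenfeucht--Fra\"iss\'e game for first order logics augmented with Lindstr\"om quantifiers. arXiv:1510.06581, 2015.

\bibitem{HKP} H.~H. Hansen, C.~Kupke and E.~Pacuit. Neighbourhood structures: bisimilarity and basic model theory. \emph{Logical Methods in Computer Science}, 5(2), 2009.

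\bibitem{HO} J.~H\"artter and M.~Otto. A class of generalised quantifiers for $k$-variable logics. arXiv:2602.01216, 2026.

\bibitem{HM} M.~Hennessy and R.~Milner. Algebraic laws for nondeterminism and concurrency. \emph{Journal of the ACM}, 32(1):137--161, 1985.

\bibitem{source} R.~Jaakkola, T.~Janhunen, A.~Kuusisto, M.~Ortiz, M.~Selin and M.~\v{S}imkus. Graph learning via logic-based Weisfeiler--Leman variants and tabularization. arXiv:2508.10651, 2025.

\bibitem{KV} Ph.~G. Kolaitis and J.~A. V\"a\"an\"anen. Generalized quantifiers and pebble games on finite structures. \emph{Annals of Pure and Applied Logic}, 74(1):23--75, 1995.

\bibitem{KMS} A.~Kuusisto, M.~Moreno and M.~Selin. Model comparison games for generalized quantifiers. arXiv:2605.21170, 2026.

\end{thebibliography}

\appendix

\section{Unfinished Plays}\label{app:plays}

This appendix justifies the conventions of Section~\ref{sec:game} by examining the natural alternatives.

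\begin{example}\label{ex:plays}
Let $V=\{a,b\}$ with $\ell(a)=\ell(b)$, $N(a)=\{b\}$ and $N(b)=\{a,b\}$. Let $\cQ$ contain only $Q=\{(D,P)\mid |P|=1\}$. The formula $\GQ\neg\bot$ holds at $a$ and fails at $b$. Either player can use the following strategy.
\begin{itemize}
\item As defender, contest $P$ if it is non-empty. Otherwise reply with a singleton, and answer Step~4(b) with the element of $X$.
\item As attacker, play a singleton $X$ and $P=\varnothing$, at $a$ if possible. Contest the reply if possible, and otherwise use Step~4(b).
\end{itemize}
This player always has a move and Step~1 never applies, so this player never loses at a finite stage. Thus, if all unfinished plays go to Player~2, then Player~2 wins from $(a,b)$, with or without a bound on the rounds. Under that rule the theorem is false.

Nor does it help to remove the bound and declare that a player who eventually attacks forever loses. A player attacking with the strategy above becomes the defender within three rounds. Indeed, at $(a,b)$ or $(b,a)$ the attack cannot be contested and every reply can. At $(b,b)$, either the reply is contested or the defender's contest leads to $(a,b)$ or $(b,a)$. From $(a,a)$, the play moves to $(b,b)$. So the player using the strategy wins every play with finitely many exchanges of roles. If the remaining plays go to Player~1, then Player~1 wins from $(a,a)$. If they go to Player~2 or are drawn, then Player~1 cannot win from $(a,b)$. The theorem fails in each case.
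\end{example}

Call $Q$ \textbf{monotone} if $(D,P)\in Q$ and $P\subseteq P'\subseteq D$ imply $(D,P')\in Q$. All quantifiers used in the experiments of \cite{source} are monotone. For such quantifiers the literal rule causes no harm.

\begin{proposition}
Suppose that every $Q\in\cQ$ is monotone. In the unbounded game where Player~2 wins all infinite plays, Player~1 has a winning strategy from $(w,w')$ if and only if $w\not\approx_dw'$ for some $d$.
\end{proposition}

\begin{proof}
Suppose that $w\not\approx_dw'$, and let Player~1 play the winning attacks of the $d$-round game. By \eqref{eq:wins} and monotonicity, no legal reply is contained in $S$, so (iv) holds and Player~1 can always use Step~4(b). The roles are then never exchanged. Hence Player~1 wins at a finite stage, either by Step~1 or because Player~2 cannot move.

Suppose instead that $w\approx_dw'$ for all $d$. Since $V$ is finite, we can fix $d$ with ${\approx_{d+1}}={\approx_d}$. Consider the condition that Player~2 is the defender exactly when the current nodes are $\approx_d$-equivalent. It holds initially. Whenever it holds, \eqref{eq:wl} and Lemma~\ref{lem:round} show that Player~2 either wins by Step~1 or can win the $\approx_d$-round. Winning that round means that Player~1 is stuck or that the condition holds again. So Player~2 never loses at a finite stage.
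\end{proof}

\section{Finite-Width Quantifiers}\label{app:width}

We finish with the two extensions in \cite[Appendix~D]{source}. Each $Q\in\cQ$ may now have its own finite \textbf{width} $n$, so that it is a class of structures $(D,P_1,\dots,P_n)$. It may also use its own binary relation, with neighbourhoods $N_Q(v)$. In a disjoint union, each node keeps the neighbourhood it had in its own model. Put
\[
\GQ(S_1,\dots,S_n):=\{v\in V\mid (N_Q(v),\,S_1\cap N_Q(v),\dots,S_n\cap N_Q(v))\in Q\}.
\]
The logic applies this operation to tuples of formulas, and $\cQ$-WL applies it to tuples of $d$-closed sets.

In the game, $N_Q$ replaces $N$. An attack consists of $Q$, a tuple $(X_i)_{i\le n}$ accepted by $Q$ at $v$, and sets $P_i\subseteq N_Q(v')$. A reply is a tuple $(X'_i)_{i\le n}$ accepted by $Q$ at $v'$ with $P_i\subseteq X'_i$ for all $i$. A player who contests or begins Step~4 first selects an index $i$, and the move is then made with $X_i$, $P_i$ and $X'_i$.

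\begin{theorem}
Theorem~\ref{thm:main} remains true for every set of finite-width quantifiers over arbitrary binary relations.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:wl} and Lemma~\ref{lem:logic} hold with tuples of closed sets in place of $S$, by the same proofs. In particular, $\mathcal{F}_d$ is still a family of subsets of $V$, and so it is finite even if the widths are unbounded.

In Lemma~\ref{lem:round}, put $S_i:=[X_i\cup P_i]$. The table applies to each index separately. Call an attack safe if (i) and (ii) fail at every index. Then $X_i=S_i\cap N_Q(v)$ for all $i$, so $v\in\GQ(S_1,\dots,S_n)$. By~\eqref{eq:forced}, conditions (iii) and (iv) fail at every index exactly when $X'_i=S_i\cap N_Q(v')$ for all $i$. So an attack wins if and only if it is safe and $v'\notin\GQ(S_1,\dots,S_n)$.

Conversely, let $T_1,\dots,T_n$ be closed sets such that $\GQ(T_1,\dots,T_n)$ contains $v$ but not $v'$. Take $X_i:=T_i\cap N_Q(v)$ and $P_i:=(T_i\cap N_Q(v'))\setminus[X_i]$. As before, this attack is safe and each $S_i$ agrees with $T_i$ on $N_Q(v')$, so the attack wins. Both lemmas thus hold for tuples, and the induction at the end of Section~\ref{sec:proof} applies unchanged.
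\end{proof}

\end{document}
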